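# Minimizing Arbiter Variables in Definition-Based DQBF Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DQBF solver Pedant makes Skolem functions definable by introducing *arbiter variables*, each of which names one value of one function. We ask how few arbiter variables make every existential variable defined by the matrix and the arbiter clauses, and how hard it is to find such a set with a SAT solver.

Let $t$ be the minimum and $k$ the number of existential variables. The two original algorithms, as given in pseudocode, can introduce exponentially many arbiter variables when $t\le 3$. A small change guarantees at most $kt$. Our main structural result is that the problem is a hitting set problem with at most $6^{k-1}t$ minimal sets, however many universal variables there are. Hence, for fixed $k$, a number of SAT calls linear in $t$ finds an optimal solution.

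For every integer $r\le k$, a randomized algorithm with a SAT oracle achieves approximation ratio $r$ in time $2^{O(k/r)}$, up to a factor polynomial in the input size and $t$. If all dependency sets are equal, the bound improves to $2^{O(k/r^2)}$. This case includes minimum independent supports of propositional formulas. For algorithms that treat the matrix as a black box, both exponents are optimal up to constant factors. For arbitrary algorithms we prove conditional lower bounds.

## 1 Introduction

SAT solvers are routinely used as subroutines for problems far beyond NP. One such problem is the evaluation of Dependency Quantified Boolean Formulas (DQBFs), which is NEXPTIME-complete [16]. A DQBF asks for Boolean *Skolem functions*, each with a prescribed set of arguments, that jointly satisfy a propositional matrix. The truth tables of these functions are exponentially large, so a solver has to avoid most of their entries.

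Reichl, Slivovsky, and Szeider [17] do so by definition extraction. If the matrix determines a Skolem function, the function is computed by interpolation. If it leaves a table entry open, the entry is named by an *arbiter variable*. Once there are enough arbiter variables, every existential variable has a definition, and only the values of the arbiter variables remain to be found. They present a two-phase algorithm based on this idea, as well as a counterexample-guided (CEGIS) version implemented in the solver Pedant. They report that the approach works well when few arbiter variables are introduced.

An arbiter variable for one function may settle many entries of other functions, so the choice of arbiter variables matters. In this paper, we ask: *how many arbiter variables are needed to make every variable defined, and can a solver find that few?* We call the minimum the *arbiter number* and denote it by $t$. We write $k$ for the number of existential variables that may receive arbiter variables.

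We first show that both algorithms of [17] can miss the minimum by an exponential factor. A change that needs no additional SAT call brings the factor down to $k$. For the CEGIS algorithm, this guarantee holds for every sequence of counterexamples.

To do better, we view the problem as a hitting set problem over an exponentially large universe. Our main structural result (Theorem 2) is that every element lies in at most $6^{k-1}$ inclusion-minimal sets. No such bound holds for general set systems. It yields an exact algorithm with $O(k6^k(t+1))$ SAT calls, and a randomized algorithm for every integer approximation ratio $r$.

The table summarizes the resulting trade-off. An instance is *uniform* if the $k$ variables have the same dependency set. All algorithms may use randomness and a SAT oracle, and factors polynomial in the input size and $t$ are omitted.

| | All instances | Uniform instances |
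|---|---|---|
| Time for ratio $r$ (Theorem 3) | $2^{O(k/r)}$ | $2^{O(k/r^2)}$ |
| Lower bound for black-box algorithms (Theorem 4) | $2^{\Omega(k/r)}$ | $2^{\Omega(k/r^2)}$ |
| Ratio unattainable in polynomial time unless the polynomial hierarchy collapses (Theorem 5) | $k^{1-\varepsilon}$ | $k^{1/2-\varepsilon}$ |

Section 2 fixes notation. Section 3 contains the structural result and the algorithms, and Section 4 the lower bounds. We review related work in Section 5 and conclude in Section 6.

## 2 Preliminaries

*Formulas and definitions.* We write $[V]$ for the set of assignments $V\to\{0,1\}$, and identify assignments with terms. A variable $x$ is *defined* by a set $X$ in a formula $\psi$ if any two satisfying assignments of $\psi$ that agree on $X$ also agree on $x$.

A DQBF $\Phi$ consists of universal variables $U$, existential variables $E$ with dependency sets $D(e)\subseteq U$, and a CNF matrix $\varphi$. It is true if there are functions $f_e:[D(e)]\to\{0,1\}$ whose substitution makes $\varphi$ valid.

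*Arbiter variables.* For $e\in E$ and $\sigma\in[D(e)]$ there is an arbiter variable $e^\sigma$. For a set $A$ of arbiter variables, the *arbiter clauses* express
$$\varphi_A=\bigwedge_{e^\sigma\in A}\bigl(\sigma\to(e\leftrightarrow e^\sigma)\bigr).$$
We call $A$ *sufficient* if every $e\in E$ is defined by $D(e)\cup A$ in $\varphi\wedge\varphi_A$.

Variables that merely encode gates need no arbiter variables of their own. A *base* is a set $B\subseteq E$ such that every $e\in E\setminus B$ is defined in $\varphi$ by $D(e)\cup\{b\in B\mid D(b)\subseteq D(e)\}$. The choice $B=E$ is always possible. An *instance* is a DQBF together with a base, and only arbiter variables $e^\sigma$ with $e\in B$ are allowed. We put $k=|B|$. The *arbiter number* $t$ is the least size of a sufficient set. The instance is *uniform* if all variables in $B$ have the same dependency set.

An *independent support* of a set $P$ of variables of a propositional formula is a subset of $P$ that defines all of $P$. Make the variables in $P$ existential with empty dependency sets, and all others universal. The sufficient sets of this uniform instance correspond exactly to the independent supports of $P$.

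*The algorithms of [17].* The *two-phase algorithm* processes the existential variables one at a time. While the current variable $e$ is undefined under some $\sigma\in[D(e)]$, it introduces $e^\sigma$. Its second phase searches for an assignment of the resulting sufficient set.

The *CEGIS algorithm* maintains a set $A$, an assignment $\tau\in[A]$, and a set $\varphi_F$ of derived *forcing clauses*. Let $\psi=\varphi\wedge\varphi_A\wedge\varphi_F$. In each iteration, it extracts the definitions available in $\psi$. It then looks for a counterexample, an assignment that falsifies $\varphi$ but satisfies these definitions and $\varphi_A\wedge\varphi_F\wedge\tau$. Let $\sigma\in[U]$ be its universal part.

For each existential literal in an unsatisfiable core of the counterexample, the algorithm tests whether $\psi\wedge\sigma\wedge\tau$ entails the literal and, failing that, whether it entails the negation. If a test of the second kind succeeds, it adds forcing clauses. Otherwise it introduces $e^{\sigma|_{D(e)}}$ for each variable $e$ on which both tests failed, learns a clause on arbiter variables, and chooses a new $\tau$. No other step introduces arbiter variables.

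*Oracle algorithms.* A SAT call costs the time needed to write down the query. An algorithm *achieves ratio $r$ in time $T$* if, with probability at least $2/3$, it returns a sufficient set of size at most $rt$ within time $T$. We use a result of Bellare, Goldreich, and Petrank [1]: given a satisfiable circuit, a uniformly random satisfying input can be generated in expected polynomial time with a SAT oracle.

## 3 Finding Small Sets of Arbiter Variables

We begin with a characterization of sufficient sets and a simple algorithm. We then prove the structural result, from which the better algorithms follow.

### 3.1 A Greedy Algorithm

**Definition 1.** The *trace* of a satisfying assignment $\lambda$ of $\varphi$ is the partial assignment of arbiter variables that maps $e^{\lambda|_{D(e)}}$ to $\lambda(e)$ for each $e\in B$. For traces $s$ and $s'$, let
$$\Delta(s,s')=\{a\in\operatorname{dom}s\cap\operatorname{dom}s'\mid s(a)\ne s'(a)\}.$$
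An *ambiguity* is a nonempty set of this form. It is *minimal* if no proper subset is an ambiguity.

The domain of a trace contains exactly one arbiter variable for each variable in $B$. In particular, an ambiguity has at most $k$ elements.

**Lemma 1.** *A variable $e\in B$ is defined by $D(e)\cup A$ in $\varphi\wedge\varphi_A$ if, and only if, $A$ meets every ambiguity that contains an arbiter variable of $e$. A set is sufficient if, and only if, it meets every ambiguity.*

*Proof.* Let $\lambda$ satisfy $\varphi$ and have trace $s$, and let $\tau\in[A]$. Then $\lambda\cup\tau$ satisfies $\varphi_A$ exactly when $\tau$ agrees with $s$ on $A\cap\operatorname{dom}s$. So two satisfying assignments with traces $s,s'$ can be extended by a common $\tau$ exactly when $\Delta(s,s')\cap A=\emptyset$. They agree on $D(e)$ and differ on $e$ exactly when $\Delta(s,s')$ contains an arbiter variable of $e$. This proves the first claim.

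Now suppose every variable in $B$ is defined, and let $e\notin B$. Two satisfying assignments that agree on $D(e)\cup A$ agree on each $b\in B$ with $D(b)\subseteq D(e)$, and hence on $e$. The second claim follows. ∎

One SAT call on two copies of $\varphi$ finds an ambiguity disjoint from a given set $A$, or shows that $A$ is sufficient. At most $k$ further calls make it minimal: for each element $a$ of the current ambiguity $H$, we ask for an ambiguity inside $H\setminus\{a\}$, and continue with that one if it exists.

The algorithms of [17] may introduce only part of an ambiguity, and this can be expensive. The next statement concerns their pseudocode, without the additional heuristics of the implementation.

**Proposition 1.** *There are true DQBFs $\Phi_n$ with four existential variables, $O(n^2)$ clauses, and $t\le3$ (for $B=E$) such that:*

1. *the two-phase algorithm introduces at least $2^n$ arbiter variables, for every variable order and all answers of the SAT solver;*
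2. *some run of the CEGIS algorithm introduces at least $2^{n+1}$ arbiter variables.*

*Proof.* Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$. The prefix of $\Phi_n$ is $\forall X\,\forall Y\,\exists g(\emptyset)\,\exists e(X)\,\exists e'(X)\,\exists f(Y)$, and its matrix is
$$(e\leftrightarrow e')\wedge(e\leftrightarrow f)\wedge(e\to g)\wedge\bigwedge_{i,j}(\neg g\vee\neg x_i\vee\neg y_j).$$
The constant functions $0$ form a model.

Write $\mathbf 0$ for an all-zero assignment. We claim that $\{g^\emptyset,e^{\mathbf 0},f^{\mathbf 0}\}$ is sufficient. Take two satisfying assignments that yield an ambiguity $H$ with $g^\emptyset\notin H$. They differ on the common value of $e,e',f$, so both set $g=1$. As $H$ is nonempty, they agree on $X$ or on $Y$. Suppose they agree on $X$. If they assign $\mathbf 0$ to $X$, then $e^{\mathbf 0}\in H$. Otherwise both assign $\mathbf 0$ to $Y$, and $f^{\mathbf 0}\in H$. The case of $Y$ is symmetric.

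For all $\sigma\in[X]$ and $\rho\in[Y]$, the following sets are ambiguities:
$$H_\sigma=\{e^\sigma,e'^{\,\sigma},f^{\mathbf 0}\},\qquad \{e^{\mathbf 0},e'^{\,\mathbf 0},f^\rho\},\qquad\{g^\emptyset\}.$$
By Lemma 1, whichever of $e,e',f$ is processed first stays undefined until all its $2^n$ arbiter variables are present. This proves the first statement.

For the second, suppose there are no forcing clauses, and $A$ consists of the arbiter variables of $e$ and $e'$ for a proper subset of $[X]$. Choose $\sigma$ outside this subset. Since $A$ misses $H_\sigma$ and $\{g^\emptyset\}$, no variable is defined. Thus $X=\sigma$, $Y=\mathbf 0$, $g=e=f=1$, $e'=0$ is a counterexample, with core $\{e,\neg e'\}$. All entailment tests fail, so the algorithm introduces $e^\sigma$ and $e'^{\,\sigma}$ and adds no forcing clause. It finds a new $\tau$ because $\Phi_n$ is true. This can be repeated until $[X]$ is exhausted. ∎

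The remedy is to introduce whole ambiguities. The *greedy algorithm* starts with $A=\emptyset$. As long as some ambiguity is disjoint from $A$, it adds all elements of that ambiguity to $A$.

The same rule fits into the CEGIS algorithm, with $B=E$. Whenever that algorithm introduces arbiter variables, both entailment tests have failed for some literal. The tests have therefore returned two different satisfying assignments of $\psi\wedge\sigma\wedge\tau$. The *modified CEGIS algorithm* also introduces $e^{\sigma|_{D(e)}}$ for every $e$ on which these two assignments differ. This takes no extra SAT call. It is sound because arbiter variables only name values of Skolem functions.

**Theorem 1.** *The greedy algorithm finds a sufficient set of size at most $kt$ with at most $t+1$ SAT calls. In every run of the modified CEGIS algorithm (where $B=E$), at most $t$ iterations introduce arbiter variables, and at most $kt$ are introduced in total.*

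*Proof.* The ambiguities found by the greedy algorithm are pairwise disjoint. By Lemma 1 there are at most $t$ of them.

In the modified CEGIS algorithm, the two assignments satisfy $\varphi\wedge\varphi_A$ with the same $\tau$, so their ambiguity is disjoint from $A$. All of it is then added to $A$. Hence the ambiguities from different iterations are pairwise disjoint, and there are at most $t$ such iterations. Each of them introduces only variables $e^{\sigma|_{D(e)}}$ for a single $\sigma$, and thus at most $k$. ∎

### 3.2 Counting Minimal Ambiguities

A family of $k$-element sets with a hitting set of size $t$ can have arbitrarily many minimal members. Even a proof that $t$ is optimal may need $\binom{t+k-1}{k}$ of them, as the family of all $k$-subsets of a $(t+k-1)$-set shows. Ambiguities behave much better, because a trace from one ambiguity can be compared with a trace from another.

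**Theorem 2.** *Every arbiter variable lies in at most $6^{k-1}$ minimal ambiguities. Consequently, there are at most $6^{k-1}t$ minimal ambiguities.*

*Proof.* The *type* of an ambiguity is the set of variables in $B$ that have an arbiter variable in it. Fix an arbiter variable $a=e^\sigma$ and a set $V$ with $e\in V\subseteq B$. Let $H_1,\dots,H_p$ be the distinct minimal ambiguities of type $V$ that contain $a$. Write $H_i=\Delta(s_i,s_i')$, with the traces ordered so that $s_i(a)=0$.

Let $F$ be a uniformly random assignment of all arbiter variables, subject to $F(a)=0$. Let $\mathcal E_i$ be the event that

- $F$ agrees with $s_i$ on $\operatorname{dom}s_i$, and
- $F$ agrees with $s_i'$ on $\operatorname{dom}s_i'\setminus H_i$.

These conditions are compatible, since $s_i$ and $s_i'$ agree on their common domain outside $H_i$. Apart from $a$, they prescribe at most $(k-1)+(k-|V|)$ values. Therefore
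$$\Pr[\mathcal E_i]\ge 2^{-(2k-1-|V|)}.$$

We claim that the events are pairwise disjoint. Suppose both $\mathcal E_i$ and $\mathcal E_j$ hold. By $\mathcal E_j$, the trace $s_j'$ disagrees with $F$ exactly on $H_j$. By $\mathcal E_i$, the trace $s_i$ is a restriction of $F$. Hence
$$\Delta(s_i,s_j')=H_j\cap\operatorname{dom}s_i .$$
This set contains $a$, so it is an ambiguity. The minimality of $H_j$ gives $H_j\subseteq\operatorname{dom}s_i$. But $\operatorname{dom}s_i$ has only one subset of type $V$, namely $H_i$. So $i=j$, as claimed.

It follows that $p\le2^{2k-1-|V|}$. Summing over all types, the number of minimal ambiguities containing $a$ is at most
$$\sum_{j=0}^{k-1}\binom{k-1}{j}2^{2k-2-j}=4^{k-1}\left(\tfrac32\right)^{k-1}=6^{k-1}.$$
Finally, each minimal ambiguity contains one of the $t$ elements of a minimum sufficient set. ∎

**Corollary 1.** *A minimum sufficient set can be computed deterministically with $O(k6^k(t+1))$ SAT calls, in time $2^{O(k)}\mathrm{poly}(|\Phi|,t)$.*

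*Proof.* Repeatedly ask for an ambiguity that includes none of those listed so far, make it minimal, and add it to the list. This lists all minimal ambiguities with at most $k+1$ calls each, plus one final call. Then ask, for $g=0,1,2,\dots$, whether the list has a hitting set of size $g$. ∎

### 3.3 Combining Ambiguities with Sampling

We now interpolate between the greedy and the exact algorithm. Algorithm 1 keeps a list $L$ of minimal ambiguities and a lower bound $g$ on $t$. Let $\mathcal T(g,L)$ be the set of $g$-tuples of arbiter variables, with repetitions allowed, that meet every set in $L$. In each round, the algorithm tests the union of $r$ random tuples from $\mathcal T(g,L)$. If the test fails, it obtains a minimal ambiguity missed by all $r$ tuples. Since there are few minimal ambiguities, such an ambiguity is likely to rule out many other tuples too.

```
Algorithm 1  Approximating the arbiter number within ratio r

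1  if ∅ is sufficient then return ∅
2  g ← 1;  L ← ∅
3  loop
4      while T(g,L) = ∅ do g ← g + 1
5      draw r tuples from T(g,L), uniformly and independently
6      A ← the set of all their entries
7      if A is sufficient then return A
8      add to L a minimal ambiguity disjoint from A
```

**Lemma 2.** *Let $1\le r\le k$ be an integer, and let $M$ be the number of minimal ambiguities. Every set returned by Algorithm 1 is sufficient and has size at most $rt$. With probability at least $2/3$, the algorithm halts within time $\mathrm{poly}(M^{1/r},|\Phi|,t)$.*

*Proof.* We may assume $t\ge1$. The set $\mathcal T(t,L)$ is never empty, so $g\le t$ throughout. This gives the first claim.

Let $\delta=(2M)^{-1/r}$. In a given round, call a minimal ambiguity *light* if less than a $\delta$ fraction of the tuples in $\mathcal T(g,L)$ miss it. The probability that some light ambiguity is missed by all $r$ samples is at most $M\delta^r=1/2$. Call the round *good* if this does not happen. A good round either returns or multiplies $|\mathcal T(g,L)|$ by at most $1-\delta$.

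Let $N\le k2^{|U|}$ be the number of all arbiter variables. Since $|\mathcal T(g,L)|\le N^g$, there are at most $1+\delta^{-1}g\ln N$ good rounds for each value of $g$. Each round is good with probability at least $1/2$, whatever happened before. So the expected number of rounds is at most
$$R=2t\,(1+\delta^{-1}t\ln N).$$

Membership in $\mathcal T(g,L)$ is decided by a circuit of size $\mathrm{poly}(|\Phi|,g,|L|)$. Thus each test in line 4 is one SAT call, and line 5 can be implemented using [1]. The first $6R$ rounds therefore take expected time $\mathrm{poly}(R,|\Phi|)$. Apply Markov's inequality to the number of rounds and to this time, with error $1/6$ each. ∎

**Theorem 3.** *Given an instance and an integer $1\le r\le k$, a randomized algorithm with a SAT oracle achieves ratio $r$ in time $2^{O(k/r)}\mathrm{poly}(|\Phi|,t)$. On uniform instances, ratio $r$ can be achieved in time $2^{O(k/r^2)}\mathrm{poly}(|\Phi|,t)$.*

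*Proof.* By Theorem 2 we have $M^{1/r}\le6^{k/r}t$, so the first claim follows from Lemma 2.

Now let all variables in $B$ have dependency set $D$. Two traces then have equal or disjoint domains, so every ambiguity belongs to a single $\sigma\in[D]$. Let $\Sigma$ be the set of assignments to which some ambiguity belongs. Then $|\Sigma|\le t$, and $\Sigma$ can be read off the output of the greedy algorithm.

For $\sigma\in\Sigma$, obtain $\Phi_\sigma$ by conjoining $\sigma$ to the matrix. Its ambiguities are exactly those belonging to $\sigma$. Writing $t_\sigma$ for its arbiter number, we get $t=\sum_{\sigma\in\Sigma}t_\sigma$, and it suffices to achieve ratio $r$ on each $\Phi_\sigma$.

The traces of $\Phi_\sigma$ all have the same domain, and any two of them differ on a fixed minimum sufficient set. So there are at most $2^{t_\sigma}$ traces and at most $4^{t_\sigma}$ ambiguities. If $t_\sigma\le k/r$, then $M^{1/r}\le4^{k/r^2}$ for $\Phi_\sigma$, and Lemma 2 gives a time bound of $2^{O(k/r^2)}\mathrm{poly}(|\Phi|)$.

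We run Algorithm 1 on $\Phi_\sigma$ with this time limit, making $O(1+\log|\Sigma|)$ independent attempts. If all attempts time out, we take all $k$ arbiter variables $e^\sigma$. When $t_\sigma>k/r$, either outcome has size at most $rt_\sigma$. When $t_\sigma\le k/r$, some attempt succeeds except with probability at most $1/(3|\Sigma|)$. A union bound completes the proof. ∎

**Corollary 2.** *With randomness and a SAT oracle, time $\mathrm{poly}(|\Phi|,t)$ suffices for ratio $\lceil k/\log|\Phi|\rceil$. On uniform instances it suffices for ratio $\lceil\sqrt{k/\log|\Phi|}\,\rceil$. In particular, the latter ratio is attainable in polynomial time for minimum independent supports of a set of $k$ variables.*

## 4 Lower Bounds

All lower bounds use one construction. We identify vectors in $\{0,1\}^\ell$ with subsets of $\{1,\dots,\ell\}$. Let $G$ be a family of nonempty subsets, let $h(G)$ be the least size of a hitting set of $G$, and let $c$ be a power of two. Let $x,y,y^1,\dots,y^c$ be blocks of $\ell$ variables and $v$ a block of $\log_2c$ variables. Define
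$$\Psi_1(G,c)=\exists x\,\exists y^1\cdots\exists y^c.\ \ x\in G\cup\{\mathbf 0\}\ \wedge\ \bigwedge_{j}y^j\in\{\mathbf 0,x\},$$
$$\Psi_2(G,c)=\exists x\,\forall v\,\exists y.\ \ x\in G\cup\{\mathbf 0\}\ \wedge\ y\in\{\mathbf 0,x\}.$$
Both formulas are true. With $B=E$, the first is uniform and has $k=(c+1)\ell$, while the second has $k=2\ell$. In both, the arbiter variables form one copy of $x$ and $c$ copies of $y$.

**Lemma 3.** *In both formulas, every sufficient set contains a hitting set of $G$ within each copy of $y$. Moreover, $c\,h(G)\le t\le c\,h(G)+\ell$.*

*Proof.* Fix $x\in G$ and switch one copy of $y$ between $\mathbf 0$ and $x$. This shows that the set $x$, placed in that copy, is an ambiguity. The first claim and the lower bound follow.

For the upper bound, take the whole copy of $x$ and a minimum hitting set in each copy of $y$. An ambiguity that avoids the copy of $x$ comes from two traces with the same value of $x$. They share a copy of $y$ on which one is $\mathbf 0$ and the other is $x\in G$. The hitting set in that copy meets the ambiguity. ∎

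*Remark 1.* Let $G$ consist of all sets of size $\ell/2$. In $\Psi_1(G,1)$, the ambiguities inside the copy of $y$ are exactly the members of $G$, so they are all minimal. Thus the bound in Theorem 2 has to be exponential in $k$.

### 4.1 Black-Box Algorithms

A *black-box algorithm* is given the prefix, but accesses the matrix only through SAT calls. A call is an arbitrary circuit that may contain *matrix gates*, which evaluate the matrix on their inputs. The oracle returns the lexicographically first satisfying input, or reports that there is none. We count only the total number of matrix gates in all calls.

The algorithms of Corollary 1 and Theorem 3 are black-box algorithms. The model also allows any number of copies of the matrix in one call, with arbitrary side constraints.

**Theorem 4.** *Let $r\ge1$ and $s=\lfloor k/(32r)\rfloor\ge3$. Suppose that, on every true $\exists\forall\exists$ formula with $k$ existential variables and $B=E$, a randomized black-box algorithm returns a sufficient set of size at most $rt$ after at most $Q$ matrix gates, with probability at least $2/3$. Then $Q\ge2^{s-3}$.*

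*For formulas without universal variables, the same holds with $s=\lfloor k/(272r^2)\rfloor\ge3$. In both cases, the hard instances have $t\le k^2$ and $O(\log k)$ universal variables.*

*Proof.* Let $c$ be the power of two with $8r\le c<16r$, and let $\ell=cs$. We use $\Psi_2$ in the first case and $\Psi_1$ in the second. They have $2cs<32rs$ and $(c+1)cs<272r^2s$ existential variables, respectively. We pad to exactly $k$ with variables that the matrix fixes to $0$; these occur in no ambiguity. We may assume that the algorithm aborts rather than exceed $Q$ gates.

Let $G$ contain each set of size $\ell/2$ independently with probability $2^{-s}$. Independently, let $S$ consist of $s$ uniformly random elements of $\{1,\dots,\ell\}$, drawn with replacement. Let $G_S$ be the family of members of $G$ that meet $S$. We compare the runs on $G$ and on $G_S$ that use the same random coins.

*The runs differ with probability greater than $1/4$.* Since $h(G_S)\le s$, the instance for $G_S$ has $t\le2\ell$. A successful run on it returns a set of size at most $2r\ell\le c\ell/4$.

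On the other hand, a set of size $\ell/4$ is disjoint from $\binom{3\ell/4}{\ell/4}\ge3^{\ell/4}$ sets of size $\ell/2$. As $s\le\ell/8$ and $\ell\ge24$,
$$\Pr[h(G)\le\ell/4]\le2^\ell\exp(-2^{-s}3^{\ell/4})\le2^\ell\exp\bigl(-(9/2)^{\ell/8}\bigr)<\tfrac1{100}.$$
If $h(G)>\ell/4$, a successful run on $G$ returns a set of size greater than $c\ell/4$. So the runs differ with probability at least $1-\frac13-\frac13-\frac1{100}>\frac14$.

*The runs differ with probability at most $2Q2^{-s}$.* Say that a run *sees* a vector if it is the $x$-part of the input to a matrix gate when some call is evaluated on the oracle's answer. A run sees at most $Q$ vectors.

Suppose the runs differ, and consider the first call with different answers. Answers are lexicographically first, so one run receives an input that does not satisfy the call under the other matrix. The two matrices agree unless $x\in G\setminus G_S$. Hence that run sees a member of $G\setminus G_S$.

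The run on $G$ is independent of $S$, and a fixed set of size $\ell/2$ misses $S$ with probability $2^{-s}$. So this run sees a member of $G\setminus G_S$ with probability at most $Q2^{-s}$.

For the run on $G_S$, condition on $S$, $G_S$, and the coins. This fixes the vectors it sees. Each set of size $\ell/2$ that misses $S$ still belongs to $G$ with probability $2^{-s}$, so the same bound applies.

Together, the two estimates give $2Q2^{-s}>1/4$. ∎

### 4.2 Arbitrary Algorithms

We now consider algorithms that may inspect the clauses. Suppose $G=\{x\mid\exists z\,C(x,z)\}$ for a circuit $C$. In $\Psi_1$ and $\Psi_2$, replace the condition $x\in G$ by $C(x,z)$, where $z$ is a block of universal variables on which the original existential variables do not depend. Convert the matrix to CNF with one variable per gate. These gate variables depend on all universal variables and are left out of the base.

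The resulting instances are true and have size $|C|\cdot\mathrm{poly}(c,\ell,\log|C|)$. They have the same base and the same traces as before, so Lemma 3 still applies.

In *Succinct Set Cover*, we are given 3-DNFs $\chi_1(z),\dots,\chi_\ell(z)$ whose disjunction is valid, and seek a smallest subfamily whose disjunction is valid. For every $\varepsilon>0$, it is $\Sigma_2^p$-hard to approximate the optimum within a factor $N^{1-\varepsilon}$, where $N$ is the input size [21, 22].

**Theorem 5.** *Let $\varepsilon>0$. Suppose a randomized algorithm with a SAT oracle achieves, in time $\mathrm{poly}(|\Phi|,t)$, ratio $k^{1-\varepsilon}$ on true instances or ratio $k^{1/2-\varepsilon}$ on true uniform instances. Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

*Proof.* Let $G$ be the set of all vectors $(\chi_1(z),\dots,\chi_\ell(z))$. Its hitting sets are exactly the covers. Choose $c$ with $\ell\le c<2\ell$, so that $t\le2c\,h(G)$.

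By Lemma 3, a sufficient set of size at most $rt$ contains a cover of size at most $2r\,h(G)$ in some copy of $y$. We have $k\le2N$ for $\Psi_2$ and $k\le2N^2$ for $\Psi_1$. In either case, the assumed ratio $r$ satisfies $2r\le N^{1-\varepsilon/2}$ for large $N$. ∎

The dependence on $r$ in Theorem 3 is optimal for arbitrary algorithms under a stronger and less standard assumption. It is a second-level analogue of the exponential time hypothesis.

> **(H)** There is $\gamma>0$ such that no bounded-error randomized algorithm with a SAT oracle decides $\exists w\in\{0,1\}^n\,\forall z\,\chi(w,z)$, for circuits $\chi$, in time $2^{\gamma n}\mathrm{poly}(|\chi|)$.

**Theorem 6.** *Assume (H). For every $d\ge1$ there is $\varepsilon>0$ such that the following holds for every constant $r\ge1$. No randomized algorithm with a SAT oracle achieves ratio $r$ in time $2^{\varepsilon k/r}(|\Phi|+t)^d$, and none achieves it on uniform instances in time $2^{\varepsilon k/r^2}(|\Phi|+t)^d$.*

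*Proof.* Fix an integer $m>2d/\gamma$ and put $\varepsilon=\gamma/(1024m)$. Given $\chi$, pad $w$ so that $n=mb$ for an integer $b$. Let $c$ be the power of two with $8mr\le c<16mr$. Let $\ell=bc$, and arrange $\{1,\dots,\ell\}$ in $b$ rows of length $c$.

For each $u\in\{0,1\}^b$, form a set $S(u)$ by choosing one element from each row, all choices being uniform and independent. By the AM–GM inequality, a set $T$ of size at most $\ell/4$ includes $S(u)$ with probability at most $4^{-b}$. The probability that some such $T$ includes $S(u)$ for $c+1$ different words $u$ is therefore at most
$$2^{bc}\cdot2^{b(c+1)}\cdot4^{-b(c+1)}=2^{-b}.$$
Assume this does not happen.

Call a set $T$ of size at most $\ell/4$ *refuted* if, for all $u_1,\dots,u_m$ with $S(u_1),\dots,S(u_m)\subseteq T$, some $z$ falsifies $\chi(u_1\cdots u_m,z)$. Let $G$ consist of the complements of refuted sets. Membership in $G$ is certified by at most $c^m$ values of $z$. A circuit of size $2^b\mathrm{poly}(|\chi|)$ checks such a certificate by scanning the table of all $S(u)$.

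If the sentence is false, every set of size at most $\ell/4$ is refuted, and so fails to hit $G$. Thus $t>c\ell/4$. If it is true with witness $u_1\cdots u_m$, no refuted set includes $S(u_1)\cup\dots\cup S(u_m)$. This union therefore hits $G$, which gives $t\le cmb+\ell\le2m\ell$ and $rt\le c\ell/4$. Hence an algorithm with ratio $r$ decides the sentence with bounded error.

For $\Psi_2$ we have $k<32rn$, and for $\Psi_1$ we have $k\le2c^2b<512mr^2n$. In both cases the running time is at most $2^{512\varepsilon mn+dn/m}\mathrm{poly}(|\chi|)\le2^{\gamma n}\mathrm{poly}(|\chi|)$, contradicting (H). ∎

## 5 Related Work

Arbiter variables and the two solving algorithms are due to Reichl, Slivovsky, and Szeider [17], building on interpolation-based definition extraction [19]. They observe that an unconstrained variable with a large dependency set makes the two-phase algorithm enumerate assignments. In that example the arbiter number is itself exponential, whereas in Proposition 1 it is constant. Chew and Peitl [6] study the proof-theoretic strength of extension variables that generalize arbiter variables. We know of no earlier work on minimizing the number of arbiter variables.

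Tools for independent supports use Padoa's two-copy test for definability, either directly [14, 20] or through a reduction to minimal unsatisfiable subsets [12]. Propositional definability is studied systematically by Lang and Marquis [13]. For total assignments, the hitting set view of Lemma 1 is the familiar discernibility characterization from rough set theory [18]. The greedy algorithm is the standard packing approximation, and generating the sets to be hit on demand is the implicit hitting set approach [15]. The disjoint events in Theorem 2 are modeled on the probabilistic proof of Bollobás's set-pair inequality [2].

Esmer et al. [9] show that monotone minimization over a universe of size $n$ can be approximated within ratio $r$ in time $2^{\Theta(n/r)}$, and that this is optimal given only a membership oracle. Our universe has up to $k2^{|U|}$ elements, so their bound is doubly exponential here. For independent supports it gives $2^{O(k/r)}$, which Theorem 3 improves to $2^{O(k/r^2)}$ by using general SAT calls. Oracle protocols for general hitting set instances with bounded set size are studied in [7, 10]. A trade-off of the form $2^{n/r^2}$ is known for maximum minimal vertex cover [3].

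Sampling from the remaining candidates with an NP oracle [1, 11] is a technique from exact learning [5]. Umans [22] initiated hardness of approximation at the second level of the polynomial hierarchy, and the encoding of witnesses by sets in Theorem 6 adapts his idea. Dick and Umans [8] obtained a tight square-root ratio with an NP oracle for a variant of DNF minimization, which is the closest precedent for our uniform case. For a proof-theoretic analysis of another counterexample-guided solver, see Böhm and Beyersdorff [4].

## 6 Conclusion

Choosing arbiter variables is a hitting set problem whose number of minimal constraints is, for fixed $k$, linear in the optimum. For black-box algorithms, this determines the cost of ratio $r$ as $2^{\Theta(k/r)}$ in general and $2^{\Theta(k/r^2)}$ on uniform instances, up to polynomial factors.

The arbiter number does not take forcing clauses into account, and a CEGIS run may stop before every variable is defined. Theorem 1 therefore compares each run with $t$, and not with the best possible run. We have not evaluated the modification experimentally, and it remains to be seen how large $t$ is on benchmark instances. On the theoretical side, we leave open the best base in Theorem 2, and whether Theorem 3 can be derandomized.
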